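# Lower Bounds Beyond the Input Length for One-Shot Perfectly Secure Three-User Computation of Boolean Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Alice and Bob hold inputs $x$ and $y$, and Charlie must learn $f(x,y)$. The three interact freely over private links, with perfect correctness and perfect privacy against any one honest-but-curious user. Data, Prabhakaran, and Prabhakaran proved generic lower bounds for this problem. For a Boolean function of two $n$-bit inputs, their bounds give at most $2n+O(1)$ bits for Charlie's two links, $4n+O(1)$ bits for all three links, and $2n+O(1)$ bits of randomness.

We prove new generic lower bounds for a single evaluation of a deterministic function that meets their two connectivity conditions, under any input distribution with full support. For almost every Boolean function, the three quantities are at least $4n-O(\log n)$, $8n-O(\log n)$, and $4n-O(\log n)$. The first bound also improves the best previous bound, $3n-O(\log n)$, in the more restrictive private simultaneous messages model. We further exhibit a polynomial-time Boolean function for which Charlie must exchange at least $(2+c)n$ bits, for a constant $c>0$ and all large $n$. This answers a question of Data, Prabhakaran, and Prabhakaran. Our bounds are not claimed for amortized rates.

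## I. Introduction

Three users joined by private links can compute any function of their inputs so that no single user learns more than its own input and output reveal [1], [2]. How much communication and randomness this requires is poorly understood. We study the basic case in which Alice (user 1) holds $X$, Bob (user 2) holds $Y$, and Charlie (user 3) is to learn $Z=f(X,Y)$.

Data, Prabhakaran, and Prabhakaran [3] gave the first generic lower bounds for this setting. Their main theorems bound each link separately [3, Theorems 2 and 3], and lead to bounds on randomness [3, Theorems 4–6]. These are tight for several functions. For a Boolean function, however, they cannot place Charlie's communication more than two bits above the total input length. The authors asked for an explicit Boolean function for which it must be significantly larger. Later work gave better bounds for particular functions [4] and determined the randomness needed in the related secret sharing problem for binary secrets [5].

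More is known in the private simultaneous messages (PSM) model of Feige, Kilian, and Naor [6], where Alice and Bob share randomness and each sends one message to Charlie. Applebaum, Holenstein, Mishra, and Shayevitz [7] repaired a gap in the argument of [6] and proved a lower bound of $3n-O(\log n)$ for a random Boolean function of two $n$-bit inputs. They obtained a similar bound for a function with polynomial-size circuits, which can be made polynomial-time under a complexity assumption. Ball, Podolskii, and Prior [8] recently gave a general upper bound of $2^{O(\log^2 n)}$, and they record $3n-O(\log n)$ as the best lower bound. With interaction allowed, we know of no earlier bound above $2n+O(1)$ on Charlie's communication for any Boolean function.

### A. Results and Techniques

All our results concern perfect security, one evaluation of $f$ (block length one), and input distributions with full support. Theorems 1 and 2 bound sums of link rates, and the randomness, for deterministic functions that satisfy Conditions 1 and 2 of [3]. For Boolean functions of two $n$-bit inputs, with $n$ large, they give the following.

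| | Charlie's links | All links | Randomness |
|---|---|---|---|
| The most that the bounds of [3] can give | $2n+2$ | $4n+3$ | $2n+O(1)$ |
| Almost every function (Theorem 3) | $4n-O(\log n)$ | $8n-O(\log n)$ | $4n-O(\log n)$ |
| A polynomial-time function (Theorem 4) | $(2+c)n$ | $(4+2c)n$ | $(2+c)n$ |

Here $c>0$ is an absolute constant, which we do not compute. No bound on individual links can give these results (Theorem 5). The bounds of [3] also cover randomized functions and amortized rates, so ours add to them and do not subsume them.

The proofs have three ingredients.

- **Views as edges.** We regard transcripts as the vertices of a tripartite graph and possible views as its edges. Every triangle is then a possible execution and certifies one entry of $f$. We call $f$ *sparse* if a graph with few edges cannot certify many entries.
- **An information inequality.** If the three transcripts are only weakly dependent, a random sample of them certifies many entries with few edges. Privacy keeps these entries from repeating too often. Hence sparsity gives a lower bound on the dual total correlation [9] of the transcripts. Sampling in order to compress is in the spirit of the Katz–Trevisan bound for locally decodable codes [10].
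- **Sparse functions.** Random functions are sparse by counting. Two-source non-malleable extractors [11] are sparse by a second-moment argument, and we use Li's explicit construction [12]. This step compares two executions, as do the PSM bounds of [6], [7], but it needs small correlation between submatrices where they need only that the submatrices differ.

### B. Outline of the Paper

Section II gives the model and the facts we use from [3]. Section III proves the generic bounds and applies them. Section IV lists open problems. One averaging argument is deferred to the Appendix.

## II. Preliminaries

**Notation.** Logarithms are binary. We write $v^+=\max\{v,0\}$ and $v^-=\max\{-v,0\}$. The letter $n$ always denotes an input length, and $N=2^n$.

**Problem Definition.** Let $f:\mathcal X\times\mathcal Y\to\mathcal Z$ be a surjection between finite sets, and put
$$s=\min_{z\in\mathcal Z}|f^{-1}(z)|.$$
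We use the protocols of [3]. The users have independent private randomness, exchange prefix-free messages over any number of rounds, and stop with probability one. We denote the transcripts on the three links by
$$U=M_{12},\qquad A=M_{31},\qquad B=M_{23}.$$
The expected number of bits on link $ij$ is $R_{ij}$, and $R_{ij}\ge H(M_{ij})$ [3, Section II]. The randomness is $\rho=H(U,A,B\mid X,Y)$.

The input distribution $p_{XY}$ has full support. Perfect security, as defined in [3], then amounts to the following. On every input $(x,y)$:

- Charlie outputs $f(x,y)$ with probability one;
- the law of $(U,A)$ depends only on $x$;
- the law of $(U,B)$ depends only on $y$;
- the law of $(A,B)$ depends only on $f(x,y)$.

We call such a protocol *secure*. It remains secure if $p_{XY}$ is changed; this is the distribution switching of [3]. A perfectly secure PSM protocol is the special case in which Alice first sends the shared randomness to Bob.

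**Normal Form and Connectivity.** We say that $f$ is in *normal form* if its matrix has no repeated row or column. We call $f$ *connected* if the bipartite graph on $\mathcal X\sqcup\mathcal Z$ that joins each row to the values occurring in it is connected, and the same holds for columns. These are Conditions 1 and 2 of [3]. A Boolean function with at least three distinct rows and three distinct columns is connected, because some row and some column are nonconstant.

**Lemma 1** ([3, Lemmas 3, 5, and 6]). *Run a secure protocol for a connected function $f$ on independent uniform inputs.*

*(a) Each of $U$, $A$, $B$ is independent of $(X,Y)$.*

*(b) If the transcripts have finite entropy, then $I(A;B)\ge I(A;B\mid U)$.*

*(c) If $f$ is in normal form, there are functions $\mathsf x,\mathsf y,\mathsf z$ such that $X=\mathsf x(U,A)$, $Y=\mathsf y(U,B)$, and $Z=\mathsf z(A,B)$.*

Let $P$ denote probabilities under independent uniform inputs. When $f$ is connected and in normal form, privacy and part (c) give
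$$P(y\mid u,a)=\frac1{|\mathcal Y|},\qquad P(x\mid u,b)=\frac1{|\mathcal X|},\qquad P(x,y\mid a,b)\le\frac1s. \tag{1}$$
Applying part (c) again, we obtain
$$P(b\mid u,a)\le\frac1{|\mathcal Y|},\qquad P(a\mid u,b)\le\frac1{|\mathcal X|},\qquad P(u\mid a,b)\le\frac1s. \tag{2}$$

## III. Outer Bounds on the Rate-Region at Block Length One

In Sections III-A to III-D, unless stated otherwise, $f$ is connected and in normal form, and a secure protocol for $f$ is fixed.

### A. Labelled Graphs and Sparse Functions

**Definition 1.** A *labelled graph* is a finite simple tripartite graph with parts $V_U,V_A,V_B$ and edges of three types:

- type 1 joins $V_U$ to $V_A$ and has a label in $\mathcal X$;
- type 2 joins $V_U$ to $V_B$ and has a label in $\mathcal Y$;
- type 3 joins $V_A$ to $V_B$ and has a label in $\mathcal Z$.

A triangle with labels $x,y,z$ *covers* the pair $(x,y)$. The graph is *consistent with $f$* if $z=f(x,y)$ on every triangle.

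**Definition 2.** Let $d_1,d_2,d_3\ge1$. The function $f$ is *$(d_1,d_2,d_3)$-sparse* if every labelled graph consistent with $f$ covers at most $d_1E_1+d_2E_2+d_3E_3$ distinct pairs, where $E_i$ is its number of edges of type $i$.

For such a triple, define
$$\kappa=\log\min\left\{\frac{|\mathcal X||\mathcal Y|}{d_1d_2d_3},\ \Big(\frac{|\mathcal Y|}{d_1}\Big)^3,\ \Big(\frac{|\mathcal X|}{d_2}\Big)^3,\ \Big(\frac{s}{d_3}\Big)^3\right\}. \tag{3}$$
We consider only triples with $\kappa\ge0$, and we put
$$\delta=12\log(\kappa+3)+71. \tag{4}$$

The next lemma is a form of the standard cut-and-paste property of protocols.

**Lemma 2.** *If $P(u,a)$, $P(u,b)$, and $P(a,b)$ are all positive, then $f(\mathsf x(u,a),\mathsf y(u,b))=\mathsf z(a,b)$.*

*Proof.* The probability of a triple of transcripts is the product of the conditional probabilities of its messages. Grouping the factors by sender gives
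$$P(u,a,b\mid x,y)=\pi_1(x,u,a)\,\pi_2(y,u,b)\,\pi_3(a,b).$$
Take $x=\mathsf x(u,a)$ and $y=\mathsf y(u,b)$. Each hypothesis makes one of the three factors positive. So $(u,a,b)$ occurs with positive probability on input $(x,y)$, and $\mathsf z(a,b)=f(x,y)$. ∎

### B. An Information Inequality for Sparse Functions

Assume that $f$ is $(d_1,d_2,d_3)$-sparse. Define
$$w_0=\frac{P(u,a,b)}{P(u)P(a)P(b)},\quad w_1=\frac{P(u,a)}{P(u)P(a)},\quad w_2=\frac{P(u,b)}{P(u)P(b)},\quad w_3=\frac{P(a,b)}{P(a)P(b)}.$$
On the support of $(U,A,B)$, define
$$j=\log\frac{w_0^2}{w_1w_2w_3}=\log\frac{P(a\mid u,b)\,P(b\mid u,a)}{P(a,b)}. \tag{5}$$
Since $j=\log\frac{w_0}{w_3}+\log\frac{w_0}{w_1w_2}$, we have
$$\mathbb E[j]=I(U;A,B)+I(A;B\mid U). \tag{6}$$
This is the dual total correlation of the transcripts.

Consider the ratios $w_0$, $w_i$, $w_0/w_i$, and $w_0/(w_iw_k)$, for distinct $i,k\in\{1,2,3\}$. Each has the form $P(u,a,b)/P'(u,a,b)$ for some probability distribution $P'$. For example, $w_0/(w_1w_2)$ corresponds to $P'=P(u)P(a\mid u)P(b\mid u)$. Hence every such ratio $W$ satisfies
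$$\mathbb E[(\log W)^-]\le\mathbb E[1/W]\le1. \tag{7}$$

A *cell* is a nonempty subset of the support of $(U,A,B)$ on which each of the four integers $\lfloor\log w_i\rfloor$ is constant.

**Lemma 3.** *At every point of a cell $\mathcal C$ of probability $p$,*
$$j^+\ge\kappa-24-3\log(1/p).$$

*Proof.* Let $K_i$ be the power of two with $K_i\le w_i<2K_i$ on $\mathcal C$, and put $L=K_0^2/(K_1K_2K_3)$. On $\mathcal C$ we have $\max\{1,L\}\le 8\cdot2^{j^+}$. It therefore suffices to rule out
$$(128/p)^3\max\{1,L\}\le2^\kappa. \tag{8}$$
Assume (8). We construct a random labelled graph that contradicts sparsity.

*Parameters.* For $i=1,2,3$, let $D_i$ be the power of two with $64d_i/p\le D_i<128d_i/p$. Put
$$\lambda_B=\frac{D_1K_0}{K_1},\qquad\lambda_A=\frac{D_2K_0}{K_2},\qquad\lambda_U=\frac{D_3K_0}{K_3},$$
$$T=\frac{\lambda_U\lambda_A\lambda_B}{K_0}=D_1D_2D_3L.$$
By (7), $1\ge\mathbb E[w_i/w_0]\ge pK_i/(2K_0)$. So each $\lambda$ is a power of two that is at least $32$, and in particular is an integer. By (3) and (8),
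$$D_1\le|\mathcal Y|,\qquad D_2\le|\mathcal X|,\qquad D_3\le s,\qquad T\le|\mathcal X||\mathcal Y|. \tag{9}$$

*The graph.* Take parts $V_U,V_A,V_B$ of sizes $\lambda_U,\lambda_A,\lambda_B$. Give each vertex an independent value, drawn from the marginal law of $U$, $A$, or $B$ according to its part. Distinct vertices may receive the same value. Join two vertices

- with values $u,a$ if $w_1(u,a)\ge K_1$, using the label $\mathsf x(u,a)$;
- with values $u,b$ if $w_2(u,b)\ge K_2$, using the label $\mathsf y(u,b)$;
- with values $a,b$ if $w_3(a,b)\ge K_3$, using the label $\mathsf z(a,b)$.

By Lemma 2, this graph is always consistent with $f$.

Under the product of the marginals, $w_1$ has mean one. Markov's inequality gives $\mathbb E[E_1]\le\lambda_U\lambda_A/K_1=T/D_1$. In the same way $\mathbb E[E_i]\le T/D_i$ for $i=2,3$. If $\Gamma$ is the number of covered pairs, sparsity yields
$$\mathbb E[\Gamma]\le\sum_{i=1}^3\frac{d_iT}{D_i}\le\frac{3Tp}{64}. \tag{10}$$

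*Good triples.* Call a triple in $V_U\times V_A\times V_B$ *good* if its values lie in $\mathcal C$. Every good triple is a triangle. A given triple is good with probability
$$\sum_{(u,a,b)\in\mathcal C}\frac{P(u,a,b)}{w_0}\ge\frac p{2K_0}.$$
So the expected number of good triples is at least $Tp/2$.

*Repetitions.* For a good triple $\tau$, let $\mu(\tau)$ be the number of good triples, including $\tau$, that cover the same pair. Fix $\tau$ and condition on its values $(u,a,b)\in\mathcal C$. Let $(x,y)$ be the pair it covers.

Consider another triple $\tau'$. Let $v$ be the list of values at the vertices it shares with $\tau$, and let $P^\times(v)$ be the product of their marginal probabilities. The other vertices of $\tau'$ carry fresh independent values. Also, $P(u')P(a')P(b')\le P(u',a',b')/K_0$ on $\mathcal C$. Summing over the fresh values, we see that $\tau'$ is good and covers $(x,y)$ with probability at most
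$$\frac1{K_0}\cdot\frac{P(v)}{P^\times(v)}\cdot P(x,y\mid v).$$
We sum this over $\tau'$, using (1), Lemma 1(a), and (9).

| Parts in which $\tau'$ meets $\tau$ | Bound on the total contribution |
|---|---|
| $V_U$ and $V_A$ | $2\lambda_BK_1/(K_0\lvert\mathcal Y\rvert)=2D_1/\lvert\mathcal Y\rvert\le2$ |
| $V_U$ and $V_B$ | $2D_2/\lvert\mathcal X\rvert\le2$ |
| $V_A$ and $V_B$ | $2D_3/s\le2$ |
| one part, of size $\lambda$ (three cases) | $T/(\lambda\lvert\mathcal X\rvert\lvert\mathcal Y\rvert)\le1/32$ each |
| none | $T/(\lvert\mathcal X\rvert\lvert\mathcal Y\rvert)\le1$ |

Counting $\tau$ itself, the conditional mean of $\mu(\tau)$ is less than $9$. By Jensen's inequality, the conditional mean of $1/\mu(\tau)$ is at least $1/9$. Since $\Gamma\ge\sum_{\tau\text{ good}}1/\mu(\tau)$,
$$\mathbb E[\Gamma]\ge\frac{Tp}{18}>\frac{3Tp}{64}.$$
This contradicts (10). ∎

Averaging over cells gives the inequality we need. It places no restriction on the sizes of the transcript alphabets.

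**Lemma 4.** *We have $\mathbb E[(\kappa-j)^+]\le\delta$. In particular,*
$$I(U;A,B)+I(A;B\mid U)\ge\kappa-\delta.$$

The proof is in the Appendix.

### C. Main Lower Bounds

**Theorem 1.** *Let $f$ be connected, in normal form, and $(d_1,d_2,d_3)$-sparse, with $\kappa\ge0$ and $\delta$ as in (3) and (4). For every $p_{XY}$ with full support, every perfectly secure protocol for one evaluation of $f$ satisfies*
$$\begin{aligned}
R_{31}+R_{23}&\ge\log(|\mathcal X||\mathcal Y|)+\kappa-\delta,\\
R_{12}+R_{31}&\ge\log(s|\mathcal X|)+\kappa-\delta,\\
R_{12}+R_{23}&\ge\log(s|\mathcal Y|)+\kappa-\delta,\\
R_{12}+R_{23}+R_{31}&\ge\log(s|\mathcal X||\mathcal Y|)+2(\kappa-\delta).
\end{aligned}$$
*The same inequalities hold with $H(M_{ij})$ in place of $R_{ij}$.*

*Proof.* It suffices to bound the entropies. By Lemma 1(a), the law of each single transcript does not depend on $p_{XY}$, so we take uniform inputs. In each inequality we may assume that the entropies on its left side are finite.

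From (2) and (5),
$$-\log P(a,b)\ge j+\log(|\mathcal X||\mathcal Y|). \tag{11}$$
Taking expectations and using Lemma 4 gives
$$H(A)+H(B)\ge H(A,B)\ge\log(|\mathcal X||\mathcal Y|)+\kappa-\delta. \tag{12}$$
This is the first bound.

By (2), $H(U\mid A,B)\ge\log s$ and $H(A\mid U,B)\ge\log|\mathcal X|$. Hence
$$\begin{aligned}
H(U)+H(A)&=H(U\mid A,B)+H(A\mid U,B)+I(U;A,B)+I(A;U,B)\\
&\ge\log(s|\mathcal X|)+I(U;A,B)+I(A;B\mid U).
\end{aligned}$$
Lemma 4 gives the second bound. The third is symmetric.

Finally, by Lemma 1(b),
$$\begin{aligned}
H(U)+H(A)+H(B)&=H(U\mid A,B)+I(U;A,B)+I(A;B)+H(A,B)\\
&\ge\log s+I(U;A,B)+I(A;B\mid U)+H(A,B).
\end{aligned}$$
Lemma 4 and (12) give the last bound. ∎

### D. Lower Bounds on Randomness

**Theorem 2.** *Under the hypotheses of Theorem 1,*
$$\rho\ge\log s+\kappa-\frac{|\mathcal X||\mathcal Y|}{s}\,\delta.$$

*Proof.* By privacy against Charlie,
$$\rho\ge H(A,B\mid X,Y)\ge\min_zH(A,B\mid Z=z). \tag{13}$$
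The last quantity does not depend on $p_{XY}$, so we evaluate it under $P$. Lemma 4 gives $\mathbb E[j\mid Z=z]\ge\kappa-\delta/P(z)$. Since $Z$ is a function of $(A,B)$, inequality (11) gives
$$\begin{aligned}
H(A,B\mid Z=z)&=\mathbb E[-\log P(A,B)\mid Z=z]+\log P(z)\\
&\ge\kappa-\frac{\delta}{P(z)}+\log\big(|\mathcal X||\mathcal Y|P(z)\big).
\end{aligned}$$
Now use $P(z)\ge s/(|\mathcal X||\mathcal Y|)$. ∎

**Remark 1.** Suppose that $f$ is connected but not in normal form. Let $f^*$ keep one copy of each distinct row and column. A secure protocol for $f$ restricts to a secure protocol for $f^*$. The restriction preserves the law of each single transcript, by Lemma 1(a), and it preserves the law of $(A,B)$ given $Z=z$. Inequality (13) does not use normal form. So the bounds of Theorems 1 and 2 for $f^*$ also hold for $f$.

### E. Application to Specific Functions

In this section, functions map $\{0,1\}^n\times\{0,1\}^n$ to $\{0,1\}$.

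**1. Almost all Boolean functions.**

**Theorem 3.** *For all but an $O(2^{-2n})$ fraction of Boolean functions $f$, every perfectly secure protocol for one evaluation of $f$, under any $p_{XY}$ with full support, satisfies*
$$R_{31}+R_{23}\ge4n-O(\log n),\qquad\rho\ge4n-O(\log n),$$
$$R_{12}+R_{23}+R_{31}\ge8n-O(\log n).$$
*In particular, every perfectly secure PSM protocol for such an $f$ sends at least $4n-O(\log n)$ bits to the referee.*

*Proof.* Choose $f$ uniformly at random. It has a repeated row or column with probability at most $N^22^{-N}$. By Chebyshev's inequality, $s<N^2/4$ with probability at most $4/N^2$. Outside these events, $f$ is in normal form and, for $n\ge2$, connected.

Suppose that $f$ is not $(7n,7n,7n)$-sparse. Then some consistent graph with $E\ge1$ edges covers more than $7nE$ pairs. This forces $E\le N^2$. After deleting isolated vertices, we can name the vertices of each part by numbers in $\{1,\dots,E\}$. An edge is specified by its type, endpoints, and label, so there are at most
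$$(3E^2N)^E\le(3N^5)^E$$
candidate graphs with $E$ edges.

Consistency with a fixed candidate prescribes more than $7nE$ distinct entries of $f$, so it has probability at most $N^{-7E}$. Sparsity therefore fails with probability at most
$$\sum_{E\ge1}(3/N^2)^E=O(N^{-2}).$$

For the remaining functions and large $n$, we have $\kappa=2n-3\log(7n)$, $\delta=O(\log n)$, and $\log s\ge2n-2$. Apply Theorems 1 and 2. ∎

**2. An explicit Boolean function.** We use the following case of Li's theorem, in which only the first output bit is kept.

**Fact 1** ([12, Theorem 1.11], with both min-entropies equal to $3n/4$). *There is a polynomial-time computable family of Boolean functions $g=g_n$ with the following property for all large $n$. Let $X,Y$ be independent $n$-bit sources of min-entropy at least $3n/4$. Let $\varphi,\psi$ be maps from $\{0,1\}^n$ to itself, at least one of which has no fixed point. Then*
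$$\big(g(X,Y),\,g(\varphi(X),\psi(Y))\big)$$
*is within statistical distance $2^{-\Omega(n)}$ of the pair obtained by replacing its first entry with an independent uniform bit.*

Put $G=(-1)^g$. It follows that there is a constant $\beta\in(0,1/4]$ such that, for large $n$ and $\eta=2^{-\beta n}$,
$$\Big|\sum_{x\in S}\sum_{y\in S'}G(x,y)\,G(\varphi(x),\psi(y))\Big|\le\eta N^2. \tag{14}$$
This holds for all sets $S,S'\subseteq\{0,1\}^n$ and all maps $\varphi:S\to\{0,1\}^n$ and $\psi:S'\to\{0,1\}^n$, at least one of which has no fixed point. Indeed, the bound is trivial if either set has fewer than $N^{3/4}$ elements. Otherwise, extend the maps without adding fixed points, and apply Fact 1 to the uniform distributions on $S$ and $S'$.

**Lemma 5.** *Put $t=\eta^{-2/9}$. A function $g$ satisfying (14) is $(d_1,d_2,d_3)$-sparse with $d_1=d_2=N/t$ and $d_3=2t^{3/2}$.*

*Proof.* Suppose that a consistent graph covers more than $\sum_id_iE_i$ pairs. Mark one triangle for each covered pair. As long as some edge of type $i$ lies in at most $d_i$ surviving marked triangles, delete it. Then delete isolated vertices.

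This destroys at most $\sum_id_iE_i$ marked triangles. So $T$ of them survive, with $1\le T\le N^2$. From now on we work in the remaining graph, where each edge of type $i$ lies in more than $d_i$ marked triangles.

At most $N$ marked triangles carry a given label $x$. So $x$ labels fewer than $N/d_1=t$ edges of type 1. Likewise, each $y$ labels fewer than $t$ edges of type 2.

Every vertex lies in a marked triangle. A vertex of $V_U$ thus has an edge of type 1, hence more than $d_1$ edges of type 2, and hence lies in more than $d_1d_2$ marked triangles. In the same way, a vertex of $V_B$ lies in more than $d_2d_3$ marked triangles. Therefore
$$|V_U|\le\frac{Tt^2}{N^2}\le t^2,\qquad|V_B|\le\frac T{d_2d_3},\qquad E_1\le\frac T{d_1}. \tag{15}$$

Write $x_{ua}$ and $y_{ub}$ for the edge labels. For every $(a,b)\in V_A\times V_B$, adjacent or not, let
$$\Phi(a,b)=\sum_{u\in V_U\text{ adjacent to }a\text{ and }b}G(x_{ua},y_{ub}).$$
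If $ab$ is an edge, consistency makes all terms of this sum equal. So $|\Phi(a,b)|$ is at least the number of marked triangles on $ab$, which exceeds $d_3$. It follows that
$$\sum_{a,b}\Phi(a,b)^2>d_3T=2t^{3/2}T. \tag{16}$$

Now expand the left side as a sum of terms $G(x_{ua},y_{ub})G(x_{u'a},y_{u'b})$. By (15), the number of terms with $x_{ua}=x_{u'a}$ is at most
$$E_1\,t\,|V_B|\le\frac{tT^2}{d_1d_2d_3}\le\frac{t^3T}{d_3}=\frac12t^{3/2}T.$$

For the other terms, fix $u$ and $u'$. Then $a$ ranges over their common neighbours in $V_A$ with $x_{ua}\ne x_{u'a}$, and $b$ ranges over all their common neighbours in $V_B$. Split the first range into at most $t$ classes on which $a\mapsto x_{ua}$ is injective. Split the second into at most $t$ classes on which $b\mapsto y_{ub}$ is injective.

For each pair of classes, the sum has the form (14), with $\varphi(x_{ua})=x_{u'a}$ and $\psi(y_{ub})=y_{u'b}$. The map $\varphi$ has no fixed point. By (15), these terms contribute at most
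$$|V_U|^2\,t^2\,\eta N^2\le\eta t^6T=t^{3/2}T.$$
The total is at most $\frac32t^{3/2}T$, which contradicts (16). ∎

**Theorem 4.** *There is a constant $c>0$ such that, for all large $n$, every perfectly secure protocol for one evaluation of the polynomial-time Boolean function $g_n$, under any $p_{XY}$ with full support, satisfies*
$$R_{31}+R_{23}\ge(2+c)n,\qquad\rho\ge(2+c)n,$$
$$R_{12}+R_{23}+R_{31}\ge(4+2c)n.$$

*Proof.* Let $S$ be the set of rows of $g$ that equal some other row. Apply (14) with $\varphi$ sending each such row to a duplicate, $S'=\{0,1\}^n$, and $\psi$ the identity. This gives $|S|\le\eta N$. The same holds for columns. So the normal form $g^*$ has at least $(1-\eta)N$ rows and columns, and both $g$ and $g^*$ are connected.

Next, apply (14) to the shifts with $\sigma\ne0$ in the identity below, and bound the terms with $\sigma=0$ trivially:
$$\Big(\sum_{x,y}G(x,y)\Big)^2=\sum_{\sigma,\sigma'}\sum_{x,y}G(x,y)G(x\oplus\sigma,y\oplus\sigma')\le\eta N^4+N^3.$$
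Thus $g$ takes each value $(1/2-o(1))N^2$ times, and $g^*$ has $s\ge N^2/4$ for large $n$.

A graph consistent with $g^*$ is consistent with $g$. So $g^*$ is sparse with the parameters of Lemma 5. Each term in the minimum in (3) is then at least $t^{1/2}/8$. Hence
$$\beta n/9-3\le\kappa\le2n,\qquad\delta=O(\log n).$$
Theorems 1 and 2, together with Remark 1, give the result with $c=\beta/10$. ∎

**3. Separating joint bounds from single-link bounds.** A protocol is *communication-ideal* [3] if it minimizes the entropies of all three transcripts at once.

**Theorem 5.** *Every Boolean function of two $n$-bit inputs has three perfectly secure protocols with, respectively, $R_{31}=n+1$, $R_{23}=n+1$, and $R_{12}=2n+1$. Consequently, for large $n$ and inputs with full support, the functions of Theorems 3 and 4 have no communication-ideal protocol at block length one.*

*Proof.* The first protocol is that of [6]. Alice sends Bob a uniform $\sigma\in\{0,1\}^n$ and a uniform table $F:\{0,1\}^n\to\{0,1\}$. She sends Charlie $x\oplus\sigma$ and $F(x\oplus\sigma)$. Bob sends Charlie the table $i\mapsto F(i)\oplus f(i\oplus\sigma,y)$. Charlie sees a uniform index, an independent uniform table, and a bit that differs from the indexed entry by $f(x,y)$. Alice and Bob receive nothing that depends on the inputs. Exchanging their roles gives the second protocol.

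The third protocol is the one-time truth table of [13], dealt by Charlie. He chooses uniform $\sigma,\sigma'$ and tables $F_1,F_2$ that are uniform subject to
$$F_1(i,k)\oplus F_2(i,k)=f(i\oplus\sigma,k\oplus\sigma')\quad\text{for all }i,k.$$
He sends $(\sigma,F_1)$ to Alice and $(\sigma',F_2)$ to Bob. Alice sends Bob $i=x\oplus\sigma$ and a uniform bit $r$. Bob replies with $k=y\oplus\sigma'$. They send Charlie $F_1(i,k)\oplus r$ and $F_2(i,k)\oplus r$.

On every input, the messages received by Alice are jointly uniform, and so are those received by Bob. Given his own choices, Charlie receives two bits that are uniform subject to having sum $f(x,y)$. So the protocol is secure, and $R_{12}=2n+1$.

A communication-ideal protocol would have $H(A)+H(B)\le2n+2$. This contradicts the entropy form of Theorem 1, as applied in Theorems 3 and 4. ∎

Thus single-link bounds add up to at most $2n+2$ for Charlie and $4n+3$ in total.

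Bounds that also hold for the dealer-based secret sharing schemes of [3], [5] are limited in the same way. A dealer can split each of $X,Y,Z$ into two additive shares, placed on the two links of its owner. This uses $2n+1$ random bits and puts $2n$, $n+1$, and $n+1$ bits on the links. For almost every Boolean function, Theorem 3 separates protocols from dealers by a factor of $2-o(1)$, in both communication and randomness.

## IV. Conclusion

For one perfectly secure evaluation of almost any Boolean function, Charlie must exchange nearly twice as many bits as the two inputs contain, however much interaction is allowed. An excess linear in the input length already occurs for a polynomial-time function.

Several questions remain. Since $\kappa\le\log(|\mathcal X||\mathcal Y|)$, Theorem 1 cannot give the super-linear bounds that [3] also asks about. The constant in Theorem 4 is governed by the error exponent of the extractor, and it would be interesting to approach $4n$ with an explicit function. Finally, we do not know whether the linear excess persists for perfectly secure protocols as the block length grows.

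## Appendix: Details Omitted from Section III

*Proof of Lemma 4.* Let $\Omega$ be the event $\{j<\kappa\}$. For $i=0,1,2,3$, let $Q_i=\lfloor\log w_i\rfloor$ on $\Omega$ and $Q_i=0$ elsewhere. Put $Q=(\mathbf 1_\Omega,Q_0,Q_1,Q_2,Q_3)$.

Each level set of $Q$ inside $\Omega$ is a cell. So Lemma 3 gives, on $\Omega$,
$$\kappa-j\le j^-+24+3\log\frac1{P(Q)}.$$
By (7) and the identity $j=\log\frac{w_0}{w_3}+\log\frac{w_0}{w_1w_2}$, we have $\mathbb E[j^-]\le2$. Therefore
$$\mathbb E[(\kappa-j)^+]\le26+3H(Q). \tag{17}$$

To bound $H(Q)$, put $\ell_{ik}=\log\frac{w_0}{w_iw_k}$. Then
$$\log w_1=j-\ell_{12}-\ell_{13},\qquad\log w_0=2j-\ell_{12}-\ell_{13}-\ell_{23},$$
and $w_2,w_3$ satisfy identities symmetric to the first. By (7), for every $i$,
$$\mathbb E[\mathbf 1_\Omega(\log w_i)^+]\le2\kappa+3,\qquad\mathbb E[(\log w_i)^-]\le1.$$
Rounding adds at most one, so $\mathbb E|Q_i|\le2\kappa+5$.

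Comparison with the geometric distribution shows that a nonnegative integer variable with mean $m$ has entropy at most $\log(e(m+1))$. Allowing one bit for the sign gives
$$H(Q_i)\le1+\log\big(e(2\kappa+6)\big)\le3.5+\log(\kappa+3).$$
Hence $H(Q)\le15+4\log(\kappa+3)$, and (17) gives
$$\mathbb E[(\kappa-j)^+]\le71+12\log(\kappa+3)=\delta.$$
The second assertion of the lemma follows from (6). ∎
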